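\documentclass[pra,aps,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\zz}{\mathbb{Z}}
\newcommand{\mca}{\mathcal{A}}
\newcommand{\mcc}{\mathcal{C}}
\newcommand{\mcs}{\mathcal{S}}
\newcommand{\mcu}{\mathcal{U}}
\newcommand{\mcv}{\mathcal{V}}
\newcommand{\mcw}{\mathcal{W}}
\newcommand{\mcx}{\mathcal{X}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfn}{\mathbf{n}}
\newcommand{\bfq}{\mathbf{q}}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfzero}{\mathbf{0}}
\newcommand{\uvx}{\mathbf{\hat x}}
\newcommand{\uvy}{\mathbf{\hat y}}
\newcommand{\maj}{\mathsf{maj}}
\newcommand{\sfP}{\mathsf{P}}

\begin{document}

\title{A Short Route from Asymmetric Majority Voting to Robust Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

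\begin{abstract}
We give a short proof of a theorem of Pajouheshgar, Bhardwaj, Selub, and Lake: a synchronous majority vote over part of a $3\times3$ block is a robust memory exactly when its voting region has no center of symmetry. The original argument follows four families of domain walls through several cases, and then invokes Toom's stability theorem. We replace the case analysis by one count of votes around the median of the region, and Toom's theorem by an induction that deletes one spacetime point at a time. The proof relies on no outside results. It also shows that the magnetization of an asymmetric voter keeps its sign for a time exponential in the linear system size, even under correlated noise.
\end{abstract}

\maketitle

\paragraph*{Introduction:}
A noisy spin system can store a bit in the sign of its magnetization if its dynamics removes errors faster than the noise creates them. The standard example in two dimensions is Toom's rule, in which each spin adopts the majority value among itself and its northern and eastern neighbors \cite{toom}. Pajouheshgar, Bhardwaj, Selub, and Lake \cite{pbsl} determined which other majority votes in a $3\times 3$ block share this ability. This work gives a simpler proof of their classification.

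We place spins $s_\bfr\in\{\pm1\}$ on an $L\times L$ torus and write $m=L^{-2}\sum_\bfr s_\bfr$. A \emph{voting region} is a set $\mcv\subset\{-1,0,1\}^2$ of odd size. It defines a cellular automaton (CA) $\mca$ that updates all sites at once:
\begin{equation}\label{rule}
s_\bfr(t)=\maj\big(s_{\bfr+\bfv}(t-1):\bfv\in\mcv\big).
\end{equation}
Under noise of strength $p$ and bias $\eta\in[-1,1]$, each output is independently overwritten by $\pm1$ with probability $p(1\pm\eta)/2$. The CA is a \emph{robust memory} if, under every sufficiently weak noise, both signs of $m$ can be kept for a time that diverges with $L$.

\paragraph*{The symmetry criterion:}
Call $\mcv$ \emph{symmetric} if a $\pi$ rotation about some lattice point maps it to itself.

\begin{theorem}[robust majority voters \cite{pbsl}]\label{thm:main}
The synchronous majority vote over $\mcv$ is a robust memory if and only if $\mcv$ is not symmetric.
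\end{theorem}

If $\mcv$ is symmetric, its points come in pairs $\bfc\pm\bfw_j$ around a center $\bfc$. The subset sums of the $\bfw_j$ form a finite domain that is never erased, and fully biased noise soon fills the torus with copies of it. If $\mcv$ is not symmetric, a count of votes gives three linear functions on spacetime that sum to zero, each of which can be increased by tracing an error back one step. This is impossible to sustain without noise, and an induction shows that a reversal of $m$ requires a large connected set with a positive density of faults. The full proof is in Apps.~\ref{app:sym}--\ref{app:noise}.

For example, the automaton $\mathsf A$ of Ref.~\cite{pbsl} has $\mcv=\{\pm\uvx,\pm\uvy,\uvx+\uvy\}$. Each of the half-planes $x\le0$, $y\le0$, and $x+y\ge1$ contains three of its five voters. Its errors are therefore confined by the same shrinking right triangles as those of Toom's rule. Every asymmetric region has such a triangle, in a frame moving at constant velocity and with a suitable slope for the hypotenuse.

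Our notion of robustness is Definition~4 in the supplement of Ref.~\cite{pbsl}, under which the theorem is proved there. The introduction of that paper words it instead in terms of an open ball of parameters $(p,\eta)$. For asymmetric $\mcv$ we obtain such a ball. For symmetric $\mcv$ we prove failure at $\eta=1$ for every $p>0$, and make no claim about balls confined to intermediate bias. Ref.~\cite{pbsl} gives no proof for those either, and the question is closely tied to a uniqueness conjecture in Ref.~\cite{sst}.

\paragraph*{Relation to earlier proofs:}
Ref.~\cite{pbsl} proves erosion by finding the possible velocities of four types of domain wall, comparing the motion of two families of diamonds, and treating $\bfzero\in\mcv$ and $\bfzero\notin\mcv$ separately. It also mentions a route through Toom's zero-set criterion. Both routes leave the passage from erosion to memory to Toom's stability theorem \cite{toom}. The known proofs of that theorem use either a multiscale analysis \cite{gr,bg} or a Peierls argument, which was simplified by Berman and Simon \cite{bs}, G\'acs \cite{gacs}, and Swart, Szab\'o, and Toninelli \cite{sst}.

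Several of our ingredients come from this literature. Linear functions that sum to zero, each evaluated at its own marked point, are Toom's device, and their existence characterizes monotone eroders \cite{ponselet,sst}. That one-sided noise defeats a non-eroder is also due to Toom \cite{toom,sst}. The count in Lemma~\ref{lem:three} is a finite relative of the link between halfspace depth and angular symmetry in statistics \cite{rs}.

The closest work is Ref.~\cite{gacs}, which follows Ref.~\cite{bs} and treats Toom's rule. Our Lemma~\ref{lem:witness} is a form of its explanation-tree lemma, and we also borrow the idea of unrolling the torus and cutting a large witness down to size. There the tree is built by repeatedly refining a partial tree, using cause graphs and a separate spanning lemma. The simplification here is to state one inequality for an \emph{arbitrary} triple of marked points. This inequality can be proved by deleting a single point, so none of those constructions is needed.

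\paragraph*{Outlook:}
The proof bounds the probability of losing the bit by time $T$ by $TL^2(p/p_c)^{\lambda L}$. For synchronous majority votes, this is an upper bound of the form anticipated in Eq.~(2) of Ref.~\cite{pbsl}, although our constants are far from the measured ones. Asynchronous updates require further ideas; see Ref.~\cite{cl} for recent progress.

\begin{thebibliography}{99}
\bibitem{toom} A. L. Toom, Stable and attractive trajectories in multicomponent systems, in \emph{Multicomponent Random Systems}, Adv. Probab. Vol.~6 (Dekker, New York, 1980), pp.~549--575.
\bibitem{pbsl} E. Pajouheshgar, A. Bhardwaj, N. Selub, and E. Lake, Exploring the landscape of non-equilibrium memories with neural cellular automata, arXiv:2508.15726.
\bibitem{sst} J. M. Swart, R. Szab\'o, and C. Toninelli, Peierls bounds from Toom contours, arXiv:2202.10999.
\bibitem{gr} P. G\'acs and J. Reif, A simple three-dimensional real-time reliable cellular array, J. Comput. Syst. Sci. \textbf{36}, 125 (1988).
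\bibitem{bg} M. Bramson and L. Gray, A useful renormalization argument, in \emph{Random Walks, Brownian Motion, and Interacting Particle Systems} (Birkh\"auser, Boston, 1991).
\bibitem{bs} P. Berman and J. Simon, Investigations of fault-tolerant networks of computers, in \emph{Proc. 20th ACM Symposium on Theory of Computing} (1988), pp.~66--77.
\bibitem{gacs} P. G\'acs, A new version of Toom's proof, Boston University technical report (1995), arXiv:2105.05968.
\bibitem{ponselet} L. Ponselet, Phase transitions in probabilistic cellular automata, Ph.D. thesis, arXiv:1312.3612.
\bibitem{rs} P. J. Rousseeuw and A. Struyf, Characterizing angular symmetry and regression symmetry, J. Stat. Plan. Inference \textbf{122}, 161 (2004).
\bibitem{cl} S. Chakraborty and J. Y. Lee, Renormalization for robust memory without synchronization, arXiv:2610.40651.
\end{thebibliography}

\onecolumngrid
\begin{center}
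\bigskip
\textbf{\large A Short Route from Asymmetric Majority Voting to Robust Memory:\\ Supplementary information}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\subsection*{Contents}
\begin{itemize}
\item Section~\ref{app:sym}: states a quantitative form of Theorem~\ref{thm:main} and settles the symmetric case.
\item Section~\ref{app:erosion}: constructs the three linear functions and deduces erosion.
\item Section~\ref{app:noise}: shows that asymmetric voters withstand noise.
\end{itemize}

\section{Loss of memory under symmetric majority voting}\label{app:sym}

We begin with the definitions. A \emph{point} will mean a spacetime point $u=(\bfr,t)$. It is \emph{damaged} if $s_\bfr(t)=+1$. Since \eqref{rule} commutes with flipping all spins, it is enough to study damage in a background of $-1$s.

\begin{definition}[eroder]
$\mca$ is an eroder if, on $\zz^2$ and without noise, every state with finitely many $+1$s reaches the all-$(-1)$s state in finite time.
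\end{definition}

\begin{definition}[$p$-bounded noise]
A point with $t\ge1$ is a fault if \eqref{rule} fails there. The noise is $p$-bounded if, for every $k$, any $k$ distinct points on the torus are all faults with probability at most $p^k$.
\end{definition}

Noise of strength $p$ is $p$-bounded, whatever its bias.

\begin{definition}[robust memory]
$\mca$ is a robust memory if the following holds for all sufficiently small $p$ and all $p$-bounded noise. For each sign there is an initial state from which, with probability tending to one as $L\to\infty$, $m$ keeps that sign for a time that diverges with $L$.
\end{definition}

Theorem~\ref{thm:main} is an immediate consequence of the following statement.

\begin{theorem}[lifetimes of majority voters]\label{thm:quant}
Let $\mcv$ be a voting region.
\begin{enumerate}
\item[(a)] If $\mcv$ is symmetric, then $\mca$ is not an eroder. Under noise of strength $p>0$ and bias $\eta=1$, for every $L$ and every initial state,
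\begin{equation}\label{forget}
\sfP[m(t)\le0]\le2(1-p^{16})^t .
\end{equation}
\item[(b)] If $\mcv$ is not symmetric, then $\mca$ is an eroder. There are constants $\lambda,p_c>0$ such that, under any $p$-bounded noise and starting from the all-$(-1)$s state,
\begin{equation}\label{remember}
\sfP[m(t)\ge0\text{ for some }t\le T]\le TL^2(p/p_c)^{\lambda L}.
\end{equation}
\end{enumerate}
\end{theorem}

The two claims about erosion will be proved in the generality of Theorem~3 of Ref.~\cite{pbsl}: the first for symmetric sets of odd size and any range, and the second for subsets of odd size of any $3\times3$ block, wherever it is centered.

\begin{proof}[Proof of (a)]
Since $|\mcv|$ is odd, the center of symmetry $\bfc$ belongs to $\mcv$, so $\mcv=\bfc+\{\bfzero,\pm\bfw_1,\dots,\pm\bfw_k\}$. Let
\begin{equation}
\mcs=\{\epsilon_1\bfw_1+\dots+\epsilon_k\bfw_k:\epsilon_j\in\{0,1\}\}.
\end{equation}
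For $\bfq\in\mcs$ and any $j$, changing $\epsilon_j$ shows that at least one of $\bfq\pm\bfw_j$ lies in $\mcs$. The site $\bfq-\bfc$ thus has at least $k+1$ of its $2k+1$ voters in $\mcs$. Hence a fully damaged translate of $\mcs$ is still fully damaged one step later, after a shift by $-\bfc$, and $\mca$ is not an eroder.

Noise with $\eta=1$ writes only $+1$s, so it does not disturb such a translate. As $\bfzero\in\mcs$, the point $(\bfr,t)$ is damaged whenever the noise overwrites all of $\bfr+(t-\tau)\bfc+\mcs$ at some time $\tau\in\{1,\dots,t\}$. These $t$ events are independent, and each has probability at least $p^{16}$ because $k\le4$. The expected fraction of $-1$ spins at time $t$ is therefore at most $(1-p^{16})^t$, and Markov's inequality gives \eqref{forget}.
\end{proof}

\section{Erosion under asymmetric majority voting}\label{app:erosion}

From now on $\mcv$ is not symmetric. This assumption is used only in the next lemma.

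\begin{lemma}[three majorities]\label{lem:three}
There are linear functions $\ell_1,\ell_2,\ell_3$ of $(\bfr,t)$, with $\ell_1+\ell_2+\ell_3=0$ and $|\ell_3(\uvx,0)|\ge2$, such that for each $i$,
\begin{equation}\label{three}
\ell_i(\bfv,-1)\ge1\quad\text{for more than half of the }\bfv\in\mcv .
\end{equation}
\end{lemma}

\begin{proof}
Let $\bfc$ be the coordinatewise median of $\mcv$, which is a site of the $3\times3$ block. Since $\mcv$ is not symmetric, there is a $\bfw\in\mcv-\bfc$ with $-\bfw\notin\mcv-\bfc$. Three distinct collinear sites of the block are always equally spaced, so $\mcv-\bfc$ contains no negative multiple of $\bfw$ at all.

Let $\bfw^\perp$ be $\bfw$ rotated by $\pi/2$, and set $\bfn_\pm=\bfw\pm N\bfw^\perp$ for a large integer $N$. For each $\bfq\in\mcv-\bfc$, count how many of the two numbers $\bfn_\pm\cdot\bfq$ are positive. The count is $1$ if $\bfq$ is off the line spanned by $\bfw$, it is $2$ if $\bfq$ is a positive multiple of $\bfw$, and it is $0$ if $\bfq=\bfzero$. As $\bfq=\bfw$ occurs, the total is at least $|\mcv|$. Since $|\mcv|$ is odd, one of $\bfn_\pm$, call it $\bfn_3=(a,b)$, satisfies $\bfn_3\cdot(\bfv-\bfc)\ge1$ for a majority of the $\bfv\in\mcv$.

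Put $\bfn_1=(-a,0)$ and $\bfn_2=(0,-b)$. By the choice of $\bfc$, for each $i=1,2$ we have $\bfn_i\cdot(\bfv-\bfc)\ge0$ for a majority of the $\bfv$. Any two majorities intersect, so $\bfn_2\ne-\bfn_3$, which means that $a\ne0$. The functions
\begin{equation}
\ell_i(\bfr,t)=3\,\bfn_i\cdot(\bfr+t\bfc)+\kappa_it,\qquad(\kappa_1,\kappa_2,\kappa_3)=(-1,-1,2),
\end{equation}
now have all the required properties.
\end{proof}

Suppose that $u=(\bfr,t)$, with $t\geq1$, is damaged and is not a fault. Then a majority of the points $u+(\bfv,-1)$, $\bfv\in\mcv$, are damaged, and this majority meets each of the three majorities in \eqref{three}. Among these points we can therefore choose damaged \emph{parents} $\pi_1u,\pi_2u,\pi_3u$, not necessarily distinct, with
\begin{equation}\label{parent}
\ell_i(\pi_iu)\ge\ell_i(u)+1 .
\end{equation}
Faults are given no parents.

Erosion follows at once. Without noise, applying $\pi_i$ repeatedly to a damaged point $u$ at time $t$ leads to a damaged point $u_i$ at time $0$ with $\ell_i(u_i)\ge\ell_i(u)+t$. Summing over $i$ gives $3t\le\sum_i\ell_i(u_i)$. If the initial damage is finite, the right side is bounded, and hence so is $t$.

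\section{Stability against noise}\label{app:noise}

It remains to prove \eqref{remember}. Start from the all-$(-1)$s state, extend the history periodically from the torus to $\zz^2$, and join each damaged point to its parents by edges. No point at time $0$ is damaged, so every damaged point either has parents or is a fault. A \emph{cluster} is a finite connected set of damaged points that contains the parents of all its members. Set
\begin{equation}
M=\max_{i,\ \bfv\in\mcv}|\ell_i(\bfv,-1)|,\qquad K=3M+1 .
\end{equation}

\begin{lemma}[witnesses are dense in faults]\label{lem:witness}
Let $u_1,u_2,u_3$ be points of a cluster $\mcc$, not necessarily distinct. They lie in a connected set $\mcw\subset\mcc$, consisting of $f$ faults and $g$ other points, such that
\begin{equation}\label{key}
g+\sum_{i=1}^3\ell_i(u_i)\le K(f-1).
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $|\mcc|$. A one-point cluster is a fault, and with $\mcw=\mcc$ both sides of \eqref{key} vanish.

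Otherwise, let $z$ be a point of $\mcc$ with the latest time. It is not a parent of any point of $\mcc$, so its only neighbors in $\mcc$ are its own parents. Since $\mcc$ is connected, $z$ is not a fault, and every component of $\mcc\setminus\{z\}$ is a smaller cluster containing a parent of $z$. Put $u_i'=\pi_iz$ if $u_i=z$, and $u_i'=u_i$ otherwise.

\emph{Suppose that the $u_i'$ lie in one component.} Take the set that induction provides for $u_1',u_2',u_3'$. If no $u_i$ equals $z$, we are done. If some $u_i$ equals $z$, add $z$ to the set, which stays connected because it contains $\pi_iz$. This raises $g$ by one, while $\sum_i\ell_i(u_i)\le\sum_i\ell_i(u_i')-1$ by \eqref{parent}. So \eqref{key} holds.

\emph{Suppose that the $u_i'$ occupy $k\ge2$ components $\mcc_1,\dots,\mcc_k$.} Choose a parent $y_j\in\mcc_j$ of $z$. Apply induction to $\mcc_j$ and the triple $u_1',u_2',u_3'$, with every entry outside $\mcc_j$ replaced by $y_j$. At least one entry is replaced, so the resulting set $\mcw_j$ contains $y_j$. Subtracting $\sum_i\ell_i(y_j)=0$, its inequality reads
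\begin{equation}\label{piece}
g_j+\sum_{i:\,u_i'\in\mcc_j}\ell_i(u_i'-y_j)\le K(f_j-1).
\end{equation}
The set $\mcw=\{z\}\cup\mcw_1\cup\dots\cup\mcw_k$ is connected and contains every $u_i$. It has $f=\sum_jf_j$ and $g=1+\sum_jg_j$. By \eqref{parent} and the definition of $M$, we have $\ell_i(u_i'-y_j)\ge\ell_i(u_i)-\ell_i(z)-M$. Summing \eqref{piece} over $j$ and using $\sum_i\ell_i(z)=0$ gives
\begin{equation}
g-1+\sum_i\ell_i(u_i)-3M\le K(f-k)\le K(f-1)-K .
\end{equation}
Since $K=3M+1$, this is \eqref{key}.
\end{proof}

We finish by applying the lemma along a single row of the lattice.

\begin{proof}[Proof of \eqref{remember}]
Suppose that $m(t)\ge0$ for some $t\le T$. Then some horizontal segment $\mcx$ of $L$ consecutive points at time $t$ has at least $L/2$ damaged points. These points and all their ancestors form a finite set, whose components are disjoint clusters $\mcc_j$. The numbers $d_j=|\mcc_j\cap\mcx|$ are positive and sum to at least $L/2$.

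Apply Lemma~\ref{lem:witness} to $\mcc_j$, with $u_1=u_2$ at one end of $\mcc_j\cap\mcx$ and $u_3$ at the other, ordered so that $\ell_3(u_3)\ge\ell_3(u_1)$. Then $\sum_i\ell_i(u_i)=\ell_3(u_3-u_1)\ge2(d_j-1)$. Since $K\ge2$, the resulting set $\mcw_j$ satisfies $g_j+2d_j\le Kf_j$. The totals $f=\sum_jf_j$ and $g=\sum_jg_j$ thus obey $g+L\le Kf$. Hence $\mcu=\mcx\cup\bigcup_j\mcw_j$ contains at least $f$ faults, and
\begin{equation}
L\le|\mcu|\le L+g+f\le(K+1)f .
\end{equation}

Regard each point of $\zz^3$ as adjacent to the $26$ points around it. Then $\mcu$ is connected, because every $\mcw_j$ meets $\mcx$. Going around a spanning tree gives a walk with $2|\mcu|-1\geq L$ terms that visits all of $\mcu$. Cover this walk by at most $3|\mcu|/L$ stretches of $L$ consecutive terms, allowing overlaps. One stretch contains at least $fL/(3|\mcu|)\ge\lambda L$ distinct faults, where $\lambda=1/(3K+3)$. Coordinates within a stretch differ by less than $L$, so these faults remain distinct on the torus.

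Up to spatial periods, there are at most $TL^2\,26^L$ walks with $L$ terms and times in $\{1,\dots,T\}$. Each has at most $2^L$ subsets of points. A given subset of at least $\lambda L$ points consists of faults with probability at most $p^{\lambda L}$. A union bound gives
\begin{equation}
\sfP[m(t)\ge0\text{ for some }t\le T]\le TL^2\,52^L\,p^{\lambda L},
\end{equation}
which is \eqref{remember} with $p_c=52^{-1/\lambda}$. This completes the proofs of Theorems~\ref{thm:quant} and~\ref{thm:main}.
\end{proof}

\end{document}
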